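# Joint Caching and Routing under Link and Cache Capacities: A Polylogarithmic Bicriteria Approximation for Symmetric Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing guarantees for minimum-cost joint caching and routing in arbitrary topologies require either unlimited link capacities or a predetermined content placement. We remove both requirements for equal-size items in symmetric networks, where every link has a reverse link of the same capacity and cost. On any feasible instance, our randomized algorithm runs in expected polynomial time and respects every cache capacity exactly. Its congestion and its cost ratio are both $O(\log^{19}N)$, where $N$ is the number of nodes times the number of items. This holds for multi-path routing with arbitrary rates, and for single-path routing when no request rate exceeds the smallest link capacity. If opposite links differ by a factor of at most $\sigma$, both bounds grow by a factor of $O(\sigma)$. We also prove that, unless P = NP, the linear dependence of congestion on $\sigma$ is necessary and the rate restriction for single-path routing cannot be dropped.**

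***Index Terms*—cache network, joint caching and routing, data placement, congestion, approximation algorithm.**

## I. Introduction

A cache network spends two resources, storage and bandwidth. When bandwidth is free, every request goes to its nearest replica and only placement matters. When the placement is given, only a flow problem remains. The case for optimizing jointly is strongest when both resources are scarce.

Xie, Thakkar, He, McDaniel, and Burke [1] formulated this problem for arbitrary topologies. They obtained guarantees in the two extreme cases and left the general case to an alternating heuristic, whose approximation ratio is unbounded. They pointed to multiple-source unsplittable flow as one obstacle. A second obstacle remains even when flows may split. The number and locations of an item's replicas determine the bandwidth available to it, and when the caches are full, every additional replica evicts another item.

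We overcome this obstacle in symmetric networks. A cache slot can hold any item, and a symmetric link can be used in either direction. A requester that loses a slot to a competitor of at least its own rate can therefore follow the competitor's routes to another slot. We turn this observation into a rounding algorithm that needs no extra storage.

### A. Related Work

**Joint caching and routing:** Without link capacities, the cost saving due to caching can be approximated within $1-1/e$ [1], [2]. When each node stores either the whole catalog or nothing, [1] gives a bicriteria approximation through single-source unsplittable flow. Liu et al. [3] allow link capacities, but maximize the served demand. Li et al. [4] give a heuristic for a probabilistic model with link capacities, and ask for an end-to-end guarantee.

**Data placement:** With metric costs and no link capacities, the routing cost can be approximated within a constant [5], most recently $1+2e$ [6]. Guha and Munagala [7] also limit the number of clients per cache, using capacity augmentation. Congestion has been minimized for data management without storage limits [8], and online with storage limits on structured networks such as meshes [9]. For one item and no routing costs, simultaneous source location admits polylogarithmic congestion [10]. To our knowledge, no earlier algorithm bounds both cost and congestion in arbitrary topologies while serving all requests within general cache capacities. We do not improve the ratios known for the special cases.

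**Techniques:** We use round-or-cut [11], well-linked decompositions [8], [12], dependent rounding [13], concentration for random moves of small support [14], and the grouping of fractional assignments into units [15]. Combining a decomposition with round-or-cut to reach an allocation problem resembles the work of Chakrabarty, Krishnaswamy, and Kumar [16] on capacitated $k$-center.

### B. Summary of Contributions

1) We give a bicriteria $(O(\log^{19}N),O(\log^{19}N))$-approximation for integral caching and fractional routing in symmetric networks. The topology, rates, and capacities are arbitrary, and no cache capacity is exceeded.

2) We extend it to integral routing, with an additive load of $O(\log N)$ times the largest request rate. We also extend it to networks of asymmetry $\sigma$, at a loss of $O(\sigma)$.

3) We show that congestion below $\sigma/9$ is NP-hard to achieve. For integral routing with unrestricted rates, so is congestion below $N^{1/22}$, even in symmetric networks.

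**Roadmap.** Section II defines the problem, Section III gives the lower bounds, Section IV develops the algorithm, and Section V concludes. Proofs are in Appendix A.

## II. Problem Formulation

### A. Network Model

We use the model of [1]. The network is a directed graph $G=(V,E)$ serving a catalog $C$ of equal-size items. Node $v$ can store $c_v\in\{0,\dots,|C|\}$ items. Link $e$ has capacity $c_e>0$ and cost $w_e\ge0$. Node $s$ requests item $i$ at rate $\lambda_{(i,s)}\ge0$. All data are rational.

Let $\lambda_{\max}$ be the largest rate and $c_{\min}$ the smallest link capacity. Let $N:=\max(4,|V||C|)$ and $L:=\lceil\log_2N\rceil$.

**Definition 1.** The network is *$\sigma$-symmetric* if every link $e$ has a reverse link $\bar e$ with $c_{\bar e}\le\sigma c_e$ and $w_{\bar e}\le\sigma w_e$. It is *symmetric* if $\sigma=1$.

### B. Model of Caching and Routing

A *solution* stores at most $c_v$ whole items at each node $v$. For each $(i,s)$, it sends $\lambda_{(i,s)}$ units of flow to $s$ from nodes storing $i$. Under *integral caching and fractional routing (IC-FR)*, a request may use several sources and paths. Under *integral caching and integral routing (IC-IR)*, it uses one path.

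### C. Problem: Optimal Joint Caching and Routing

Let $g(e)$ be the total flow that a solution puts on $e$. Its *congestion* is $\max_e g(e)/c_e$, and it is *feasible* if this is at most 1. The problem is to find a solution attaining

$$\min\ \sum_{e\in E}w_e\,g(e)\quad\text{s.t.}\quad g(e)\le c_e,\ \ \forall e\in E.\tag{1}$$

**Definition 2.** A solution is a *bicriteria $(\alpha,\beta)$-approximation* if its congestion is at most $\alpha$ and its cost is at most $\beta$ times the optimum of (1).

## III. Complexity Analysis

We first show why restrictions on asymmetry and rates are needed.

**Theorem III.1.** Even with two items and caches of size at most one, it is NP-hard to distinguish instances that are feasible under IC-IR from:

(a) instances with no solution of any congestion, in directed networks with unit rates and link capacities;

(b) instances where every IC-FR solution has congestion at least $\sigma/9$, in $\sigma$-symmetric networks, for any integer $\sigma\ge10$;

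(c) instances where every IC-IR solution has congestion at least $N^{1/22}$, in symmetric networks with unrestricted $\lambda_{\max}/c_{\min}$.

*Remark:* Fractional caching is too weak a relaxation for our purpose. Join one requester to $n$ unit caches by links of capacity 2. Let it request one item at rate $n$ and $n-1$ other items at rate $1/n$. Storing a $1/n$ fraction of every item in every cache is feasible. An integral placement has only one replica of the popular item, so its congestion is at least $n/2$.

## IV. Algorithm Design

The algorithm has three stages. It merges the requesters of each item into virtual nodes called hubs, assigns cache slots to hubs, and then closes some hubs so that others can use their slots.

### A. Undirected Formulation

We merge each pair of opposite links into an undirected edge, with the sum of their capacities and the smaller of their costs. Until Section IV-E, $G$ denotes this undirected graph, and $B>0$ is a guess of its optimal IC-FR cost.

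A *load* is a nonnegative vector $g$ on the edges, extended by one coordinate holding its cost $\sum_e w_eg(e)$. Let $\bar c$ be the capacity vector extended by $B$. The *norm* $\|g\|$ is the least $\kappa$ with $g\le\kappa\bar c$. Our goal is a solution whose load has polylogarithmic norm.

We write $\delta S$ for the edges leaving a node set $S$, and fix

$$\Lambda:=8L,\quad P:=60000\Lambda,\quad H:=100L,\quad K:=24\Lambda H,\quad \epsilon:=\frac1{4KH^2}.\tag{2}$$

### B. Merging Requesters into Hubs

*1) Clusters:* A *budget* is a family of loads $u=(u_i)_{i\in C}$ with $\|\sum_iu_i\|\le1$. It divides the bandwidth among the items.

**Lemma IV.1.** Fix a budget and an item $i$, and write $\lambda(s):=\lambda_{(i,s)}$. In polynomial time we can find disjoint node sets of positive demand, called *clusters*, such that for some $q=O(L^2/\epsilon)$:

(a) every cluster $U$ has $u_i(\delta U)\le\epsilon\lambda(U)$;

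(b) within $G[U]$, we can simultaneously send $\lambda(s)\lambda(t)/\lambda(U)$ units for all ordered pairs $s,t\in U$, with load at most $qu_i$;

(c) some flow of load at most $qu_i$ delivers $\lambda(s)$ to every unclustered node $s$, taking at most $2\lambda(t)$ from each clustered node $t$.

Index the clusters of all items by $j$. Cluster $U_j$ belongs to item $i(j)$ and has total demand $D_j$ for it. We form a graph $G'$, with edge set $E'$, by adding a *hub* node $j$ for each cluster. The hub is joined to each requester $s\in U_j$ of $i(j)$ by an edge of capacity $\lambda_{(i(j),s)}$ and cost zero. On this edge, $u_{i(j)}$ is set to the capacity and every other $u_i$ to zero.

**Lemma IV.2.** Suppose that, under some placement, flows in $G'$ of total norm $\kappa$ bring $D_j$ units of item $i(j)$ to every hub $j$. Then we can compute an IC-FR solution in $G$ with the same placement and norm $O(q(\kappa+1))$.

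*2) Auxiliary LP:* A hub can either own replicas or draw its item from other hubs. In the following LP, $x_{jv}$ is the extent to which hub $j$ owns a replica at $v\in V$, and $b_j$ is the extent to which it relies on other hubs.

For each $j$ and $v$, the LP has a flow in $G'$ from $v$ to $j$, of value $y_{jv}$ and load $g_{jv}$. For distinct hubs $j,k$ of the same item, it has a flow from $k$ to $j$, of value $z_{jk}$ and load $h_{jk}$. All variables are nonnegative. For all $i$, $j$, $v$, and $e\in E'$, we require

$$\textstyle\sum_jx_{jv}\le c_v,\tag{3a}$$

$$y_{jv}\le x_{jv}D_j/2,\qquad g_{jv}(e)\le x_{jv}c_e,\tag{3b}$$

$$\textstyle\sum_vy_{jv}=(1-b_j)D_j/2,\qquad\sum_kz_{jk}=b_jD_j/2,\tag{3c}$$

$$\textstyle\sum_kh_{jk}(e)\le b_jc_e,\tag{3d}$$

$$\textstyle\sum_{j:i(j)=i}\big(\sum_vg_{jv}(e)+\sum_kh_{jk}(e)\big)\le2u_i(e).\tag{3e}$$

Let $p_{jk}:=z_{jk}/b_j$ and $h_j:=\sum_kh_{jk}/b_j$, both taken as zero if $b_j=0$.

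**Lemma IV.3.** A polynomial-time procedure either finds a budget whose clusters make (3) feasible, or correctly reports that no feasible IC-FR solution costs at most $B$. In the first case, every solution of (3) satisfies

$$b_j\le4\epsilon,\quad p_{jk}\le D_k,\quad\sum_jb_jp_{jk}\le2\epsilon D_k,\quad h_j(e)\le c_e,\quad\Big\|\sum_jb_jh_j\Big\|\le2.\tag{4}$$

Although the $b_j$ are small, rounding them to zero could require storage that does not exist.

### C. Assigning Cache Slots

*1) Claims:* A *connection* between two nodes is a vector $\phi\in[0,1]^{E'}$ with $\phi(\delta S)\ge1$ for every set $S$ separating them. By max-flow min-cut, it supports a unit flow in either direction. It *fits width $\omega$* if $\omega\phi(e)\le\gamma_\omega(e)$ on every edge, where

$$\gamma_\omega(e):=\begin{cases}\min(\omega,c_e)&\text{if }c_e\ge\omega/|E'|,\\0&\text{otherwise.}\end{cases}\tag{5}$$

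When $\gamma_\omega$ appears in a bound on a load, its cost coordinate is zero.

A connection that fits $\omega$ fits every smaller width. An average of connections that join the same nodes and fit $\omega$ is again such a connection. We *concatenate* a chain of connections by taking their coordinatewise maximum. The result is a connection, because a cut separating the ends of the chain separates the ends of some member. It is at most the sum of the members, and it fits $\omega$ whenever they all do, however long the chain is.

Split the cache at $v$ into $c_v$ unit *slots* located at $v$. Also give each hub $k$ a *port* located at $k$. The port represents the option of taking over the slots of $k$ while $k$ is served by other hubs.

A *claim* $a$ consists of an owner, a target (such as a slot or port), a width $\omega_a$, a mass $m_a$, and a connection $\phi_a$ from owner to target that fits $\omega_a$. Its *volume* is $m_a\omega_a$ and its *load* is $m_a\omega_a\phi_a$. A *grant* is a claim of mass 1 on a slot that has been made final. We count grants separately from claims.

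Call $P^n$, for $n\in\mathbb Z$, *even* or *odd* according to the parity of $n$. Let $\Delta_j$ be the largest even power that is at most $D_j/(4P^2)$. Then $D_j<4P^4\Delta_j$.

**Lemma IV.4.** A solution of (3) yields claims whose total load has norm at most 1, with the following properties. Hub $j$ owns volume $\Delta_j$, and each of its claims has width $\Delta_j$ or an odd width below $\Delta_j$. Every slot carries mass at most 1. Port $k$ carries mass $b_k$, at width $\Delta_k$.

*2) Subroutine for one width:* The next lemma rounds claims of equal width. Their owners are called *tokens*, and their targets are slots and *reserves*. Here tokens and reserves are abstract objects located at nodes.

**Lemma IV.5.** Consider at most $N$ tokens, $N$ slots, and $N$ reserves. Each token owns claims of width $\omega$ with total mass 1, and each slot carries mass at most 1. Let $Y$ be the total load and $\hat Y:=60(Y+A\gamma_\omega)$, for a suitable $A=O(L^4)$. In expected polynomial time we can replace the claims, keeping the width $\omega$, so that:

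(a) each token owns either one grant, or claims on reserves of total mass in $[1/\Lambda,1]$;

(b) the grants use distinct slots, and the mass on no reserve increases;

(c) the grants have load at most $3\Lambda\hat Y$, and the claims on reserves have load at most $\hat Y$.

*3) All widths:* We apply the subroutine to the widths in decreasing order. At an even width, the hubs with that value of $\Delta_j$ are the tokens, and their narrower claims and port claims form the reserves. At an odd width, hubs that received no grant of their full width bundle their claims into tokens. Narrower claims on a newly granted slot are moved elsewhere along the tokens' connections. Such moves are cheap because the widths differ by a factor of at least $P$. Appendix A-G gives the full procedure.

**Lemma IV.6.** In expected polynomial time we can compute grants on distinct slots, and claims on ports, such that:

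(a) each hub $j$ owns grants of total width at least $\Delta_j/(4\Lambda)$, or port claims of total volume at least $\Delta_j/(4\Lambda)$;

(b) port $k$ carries mass at most $b_k$, and a claim of $j$ on it has width at most $\min(\Delta_j,\Delta_k)$;

(c) the load of the grants has norm $O(L^6)$, and that of the port claims has norm $O(L^5)$.

### D. Closing Hubs

Call hub $j$ a *borrower* if its grants have total width below $\Delta_j/(4\Lambda)$. Borrowers will use the slots of closed hubs. We must avoid closing hubs that depend too strongly on each other.

If $p_{jk}\ge D_j/H$ for some $k$, choose one such $k$ as the *parent* of $j$. The child $j$ is *heavy* if $D_j>D_k/H$, and *light* otherwise.

Independently at each port, select at most one claim, choosing $a$ with probability $Km_a$. These probabilities sum to at most $Kb_k\le1/H^2$ at port $k$. A hub is *marked* if a claim on its port is selected. It is *closed* if it is marked and has no marked heavy child, and *open* otherwise.

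**Lemma IV.7.** With probability at least $1/2$, the selection yields a placement of at most one item per slot, together with flows in $G'$ of total norm $O(L^{13})$ that bring $D_j$ units of item $i(j)$ to every hub $j$. Success can be checked in polynomial time.

### E. Overall Algorithm

**Algorithm 1:** Joint Caching and Routing under General Link/Cache Capacities

**input:** A $\sigma$-symmetric instance
**output:** A placement within the cache capacities, and a routing

1. Form the undirected graph.
2. Try increasing guesses $B$ until Lemma IV.3 gives clusters and a solution of (3).
3. Compute grants and port claims by Lemma IV.6.
4. Repeat the selection of Section IV-D until it succeeds.
5. Map the flows back to $G$ by Lemma IV.2.
6. Under IC-IR, sample one path per request from its flow, repeating until the bounds below hold.

**Theorem IV.8.** Consider a $\sigma$-symmetric instance that is feasible under IC-FR, with optimal cost $\mathrm{OPT}$. There is an $\alpha=O(\sigma\log^{19}N)$ such that Algorithm 1 computes, in expected polynomial time and without exceeding any cache capacity:

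(a) an IC-FR solution with cost at most $\alpha\,\mathrm{OPT}$ and load at most $\alpha c_e$ on every link $e$;

(b) an IC-IR solution with cost at most $\alpha\,\mathrm{OPT}$ and load at most $\alpha c_e+O(\lambda_{\max}\log N)$ on every link $e$.

*Remark:* The IC-FR optimum is at most the IC-IR optimum. Hence (b) is a bicriteria $(O(\alpha),O(\alpha))$-approximation for IC-IR whenever $\lambda_{\max}\le c_{\min}$.

## V. Conclusion

In symmetric networks, joint caching and routing admits a polylogarithmic bicriteria approximation with exact cache capacities, provided that requests may split or that $\lambda_{\max}\le c_{\min}$. Unless P = NP, dropping either the symmetry or this proviso rules out such a guarantee. The result is theoretical: the exponent 19 has not been optimized, and the algorithm has not been evaluated experimentally. Whether polylogarithmic congestion can be combined with a constant cost ratio remains open.

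## Appendix A: Supporting Proofs

### A. Proof of Theorem III.1

Satisfiability is NP-hard with at most three literals per clause and three occurrences per variable [17]. Create a unit cache for each literal and no other caches. Each clause defines a *group* of literals that needs item T. Each variable defines a group, consisting of its two literals, that needs item F.

A placement *covers* a group if one of the group's literals stores the needed item. All groups can be covered exactly when the formula is satisfiable, with the literals storing T being true. For each group, there are at most 9 pairs formed by one of its literals and another group containing that literal.

(a) Give each group a node requesting its item at rate 1, with a unit-capacity link from each of its literals. A solution exists exactly when all groups can be covered, and then there is a feasible IC-IR solution.

(b) Add reverse links of capacity $1/\sigma$. The flow serving an uncovered group must enter its literals through at most 9 reverse links. The congestion is then at least $\sigma/9$.

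(c) Let $n$ be the number of groups. Color them with $1,\dots,10$ so that intersecting groups have different colors. Give a group of color $t$ a set of $n^{2t}$ requesters of rate $n^{-t}$. Join each requester to the group's literals by symmetric links of capacity $n^{-t}$. If all groups are covered, congestion 1 is achievable.

Suppose a group of color $t$ is uncovered. Each of its requests must reach its literals through a link of another color. If one request uses a larger color, the congestion is at least $n$. Otherwise the total demand $n^t$ crosses links of total capacity at most $9n^{t-1}$. In both cases the congestion is at least $n/9$. Since $N=O(n^{21})$, this exceeds $N^{1/22}$ for large $n$. □

### B. Proof of Lemma IV.1

Write $u$ for $u_i$, and $u(X,X')$ for its total on the edges between $X$ and $X'$. We use the following form of the product multicommodity flow theorem [18]. Given a node set $S$ and $\psi>0$, a polynomial-time algorithm finds one of two things:

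- a routing in $G[S]$ of the demands in (b), with load $O(L/\psi)u$;
- a partition $(X,X')$ of $S$ into nonempty sets with $u(X,X')\le\psi\min(\lambda(X),\lambda(X'))$.

We take $\psi=\epsilon/(4L)$.

For nonempty $S$, let $\rho(S):=\epsilon\big(1-\lfloor\log_2|S|\rfloor/(2L)\big)\in[\epsilon/2,\epsilon]$. Call $S$ *isolated* if $u(\delta S)<\rho(S)\lambda(S)$. Each of the following rules replaces an isolated set by an isolated proper subset.

1) Suppose $X\subseteq S$ satisfies $u(X,V\setminus S)>u(X,S\setminus X)+\epsilon\lambda(X)$, which can be tested by a minimum cut. Then
$$u(\delta(S\setminus X))<u(\delta S)-\epsilon\lambda(X)<\rho(S)\lambda(S\setminus X),$$
so $S\setminus X$ is nonempty and isolated.

2) Suppose [18] returns a partition, named so that $|X|\le|X'|$. Then $\rho(X)\ge\rho(S)+\epsilon/(2L)$, and
$$u(\delta X)+u(\delta X')=u(\delta S)+2u(X,X')<\rho(X)\lambda(X)+\rho(X')\lambda(X').$$
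Hence $X$ or $X'$ is isolated.

While some set $S$ of unclustered nodes has $u(\delta S)<\epsilon\lambda(S)/2$, find one by a minimum cut. Apply the rules until neither applies, and make the result a cluster. This gives (a) and (b).

At the end, every unclustered set $S$ has $\lambda(S)\le(2/\epsilon)u(\delta S)$. By max-flow min-cut, the unclustered nodes can send their demands to clustered nodes with load $(2/\epsilon)u$, each path stopping at its first clustered node. Since rule 1 does not apply to a cluster $U$, the amount arriving in any $X\subseteq U$ is at most

$$(2/\epsilon)\,u(X,V\setminus U)\le(2/\epsilon)\,u(X,U\setminus X)+2\lambda(X).$$

By max-flow min-cut again, this flow can continue inside $G[U]$, with load $(2/\epsilon)u$, so that each node $t$ absorbs at most $2\lambda(t)$. Reversing the whole flow gives (c). □

### C. Proof of Lemma IV.2

Consider hub $j$, and write $\lambda(s)$ for $\lambda_{(i(j),s)}$. Whenever flow enters $j$ from $s$, spread it from $s$ over $U_j$ in proportion to $\lambda$ instead. Whenever flow leaves $j$ for $s$, collect it from $U_j$ in the same proportions.

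The edge $\{j,s\}$ carries at most $\kappa\lambda(s)$, so it causes at most $\kappa\lambda(s)\lambda(t)/D_j$ traffic between $s$ and $t$. The clusters of one item are disjoint. By Lemma IV.1(b), all this traffic can be routed with load at most $\kappa q\sum_iu_i$.

Every clustered requester now receives its demand. Triple the flows and add those of Lemma IV.1(c). Then decompose each item's flow into paths and discard surplus deliveries. The norm is at most $3\kappa(1+q)+q$. □

### D. Proof of Lemma IV.3

*Validity.* Let $u^*_i$ be the load of item $i$ in a feasible solution of cost at most $B$. Then $u^*$ is a budget. We show that (3) is feasible with $u^*$ on the right side of (3e), for *any* choice of disjoint clusters for each item.

For a replica of $i$ at $v$ and a hub $j$ of $i$, let $f_{vj}$ be the flow from that replica to the requesters in $U_j$, extended to $j$. Let $d_{vj}$ be its value. Then $\sum_vd_{vj}=D_j$, and the flows of item $i$ have total load at most $u_i^*$. For each replica, order the hubs of its item by nonincreasing $d_{vj}$, and let the first hub own it.

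If the replicas owned by $j$ supply it with at least $D_j/2$, set $x_{jv}=1$ for them and $b_j=0$. Scale their flows to $j$ down to total value $D_j/2$.

Otherwise set $b_j=1$ and all $x_{jv}=0$. For each replica $v$ with $d_{vj}>0$ that $j$ does not own, let $k$ immediately precede $j$ in its order. Reverse a $d_{vj}/d_{vk}$ fraction of $f_{vk}$ and append $f_{vj}$. This sends $d_{vj}$ from $k$ to $j$. Scale these flows down to total value $D_j/2$.

Constraints (3a)–(3c) hold by construction. A single hub uses each $f_{vk}$ at most once, which gives (3d). Only $k$ and its successor use $f_{vk}$, which gives (3e).

*Search.* Given a candidate $u$, check that it is a budget, compute its clusters, and test (3). If (3) is infeasible, Farkas' lemma gives a linear inequality that $u$ violates and that $u^*$, if it exists, satisfies. With the clusters fixed, $u$ appears only on the right side of (3). A basic Farkas certificate therefore has polynomial bit length independent of $u$.

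Run the ellipsoid method [19] with these cuts and the budget constraints. In polynomial time it either reaches a budget for which (3) is feasible, or proves that the inequalities have no common solution. The latter is impossible if $u^*$ exists.

*Bounds.* The boundary of $U_k\cup\{k\}$ in $G'$ has total $u_{i(k)}$-value at most $\epsilon D_k$. Every flow between $k$ and another hub crosses it, so (3e) gives $\sum_j(z_{jk}+z_{kj})\le2\epsilon D_k$. With (3c), this proves the first and third bounds in (4). The second and fourth follow from (3d), since the edges at $k$ have total capacity $D_k$. The last follows from (3e). □

### E. Proof of Lemma IV.4

Suppose $y_{jv}>0$, and let $\tau:=y_{jv}/x_{jv}$. The vector $g_{jv}/y_{jv}$ supports a unit flow and is at most $c_e/\tau$ on each edge. Its total on the edges with $c_e<\tau/(2|E'|)$ is therefore at most $1/2$. Set it to zero on those edges, double it elsewhere, and truncate it at 1. The result is a connection that fits width $\tau/2$.

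Let $\omega$ be the smaller of $\Delta_j$ and the largest odd power at most $\tau/2$. Give $j$ claims with this connection, width $\omega$, and total mass

$$m:=\frac{2y_{jv}\Delta_j}{D_j\,\omega},$$

divided equally among the slots of $v$. If $\omega=\Delta_j$, then $m\le x_{jv}$ by (3b). Otherwise $\omega>\tau/(2P^2)$, and $m\le4P^2x_{jv}\Delta_j/D_j\le x_{jv}$. By (3a), every slot carries mass at most 1.

Also give $j$ a claim on its own port, with width $\Delta_j$, mass $b_j$, and the zero connection. By (3c), $j$ owns volume $\Delta_j$. The claims for $(j,v)$ have load at most $4\Delta_jg_{jv}/D_j\le g_{jv}/P^2$. By (3e), the total norm is at most 1. □

### F. Proof of Lemma IV.5

We begin with a construction that is also used in the next proof.

*Exchange paths.* Suppose the tokens own an old family of claims, of mass 1 per token, and a new family, of mass at most 1 per token. All have width $\omega$. Let $F(t)$ and $F'(t)$ be the old and new masses on target $t$.

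Direct old claims from token to target and new claims from target to token, with flow equal to mass. Decompose this flow into paths and cycles, and drop the cycles. The paths starting at a token have total mass 1 minus its new mass. At a target $t$, paths of total mass $(F'(t)-F(t))^+$ start and paths of total mass $(F(t)-F'(t))^+$ end. No path ends at a token. Concatenation gives each path a connection that fits $\omega$. At width $\omega$, the total load of the paths is at most that of the arcs.

Let $\eta:=1/\Lambda$. We repeat the following three steps while tokens remain.

*Step 1: Set aside.* Set aside each token whose mass on reserves is at least $\eta$. It keeps its reserve claims and loses its slot claims. Let $n$ tokens remain.

*Step 2: Cancel short cycles.* Form a bipartite multigraph whose edges are the slot claims. Add a vertex $\star$ on the token side. Join it to each claimed slot of mass below 1 by an edge carrying the missing mass.

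While there is a cycle with at most $\Gamma$ edges, where $\Gamma=O(L)$ is fixed below, split it into its two alternating classes. Let $\mu_1,\mu_2$ be their smallest masses. With probability $\mu_2/(\mu_1+\mu_2)$, subtract $\mu_1$ on the first class and add it on the second. Otherwise subtract $\mu_2$ on the second and add it on the first. Delete edges of mass zero. Each move removes an edge, preserves all vertex totals, and preserves each mass in expectation.

To bound the load, fix an edge $e\in E'$ with $\gamma_\omega(e)>0$; the other edges carry no load. Let $\theta_a:=\omega\phi_a(e)/\gamma_\omega(e)\in[0,1]$, and define

$$\Psi(m):=\prod_a\big(1+(\exp(\eta\theta_a)-1)\,m_a\big)^{1/\Gamma}.$$

A move changes at most $\Gamma$ factors. By concavity of the geometric mean, $\Psi$ is concave along the move, so it is a supermartingale. For $m_a\in[0,1]$,

$$\exp(\eta\theta_am_a)\le1+(\exp(\eta\theta_a)-1)m_a\le\exp\big((1+\eta)\eta\theta_am_a\big).$$

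Let $m'$ denote the final masses. Markov's inequality gives

$$\Pr\Big[\sum_a\theta_am'_a>(1+\eta)\sum_a\theta_am_a+A_0\Big]\le\exp(-\eta A_0/\Gamma).$$

Take $A_0:=\Gamma\Lambda\ln(4\Lambda|E'|)=O(L^3)$. This event then occurs on some edge with probability at most $1/(4\Lambda)$. By Markov's inequality, the cost grows by a factor of at most $1+\eta$ with probability at least $1/(2\Lambda)$. After $O(\Lambda)$ expected attempts, Step 2 therefore turns a load $Y'$ into a load of at most $(1+\eta)Y'+A_0\gamma_\omega$.

At least $n/6$ tokens now have at most two slot claims. Suppose not. The other tokens then own more than $5n/2$ slot claims, each of mass below 1 and hence incident to a slot of degree at least 2. Contract one edge at every slot. A slot of degree $d\ge2$ leaves $d-1\ge d/2$ edges, so we obtain a multigraph with $n+1$ vertices and more than $5n/4$ edges.

This multigraph has a cycle with $O(L)$ edges. For $n<9$, it has at least as many edges as vertices. For $n\ge9$, its average degree is at least $9/4$, and such graphs have girth $O(\log n)$ [20]. The cycle lifts to one at most twice as long. This is a contradiction for a suitable $\Gamma=O(L)$.

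*Step 3: Grant.* A token with at most two slot claims has one of mass above $(1-\eta)/2>1/3$. Each slot carries at most two such claims, so they contain a matching $M$ of size at least $n/12$. Turn $M$ into grants. Their load is at most three times the current load.

Compute exchange paths, with the current claims as the old family and these grants as the new family. Before decomposing, cancel the two opposite arcs of each $a\in M$. This leaves flow $1-m_a\le m_a+\eta\le(1+3\eta)m_a$. The paths starting at unmatched tokens become their new claims.

Each unmatched token again has mass 1. No claim is on a granted slot, and the mass on no other target increases. The load of the claims grows by a factor of at most $1+3\eta$, and their number grows by $O(N)$.

*Accounting.* Since $(11/12)^8<1/2$, there are at most $\Lambda$ rounds. Throughout them, the load of all claims, including those set aside, is at most

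$$\big((1+\eta)(1+3\eta)\big)^\Lambda\,(Y+\Lambda A_0\gamma_\omega)\le\hat Y,$$

where $A:=\Lambda A_0$ and we use $\exp(4)<60$. Each round creates grants of load at most $3\hat Y$. □

### G. Proof of Lemma IV.6

Start from Lemma IV.4. Let $\Omega$ consist of the widths occurring there and all the $\Delta_j$. We run one *phase* for each $\omega\in\Omega$, in decreasing order. Hub $j$ is *waiting* until phase $\Delta_j$ and *processed* afterwards.

Let $Q$, $Z$, and $X$ be the loads of the grants, the claims of processed hubs, and the claims of waiting hubs. Put $W:=15000$, so that $P=4W\Lambda$. Between phases we maintain four invariants.

- **(I1)** Grants use distinct slots. Claims are on ungranted slots or ports, with mass at most 1 on each slot and at most $b_k$ on port $k$.
- **(I2)** All widths lie in $\Omega$. A claim of hub $j$ has width $\Delta_j$ or an odd width below $\Delta_j$. A claim on port $k$ has width at most $\Delta_k$. A claim on a slot has a width whose phase has not yet run.
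- **(I3)** A waiting hub $j$ owns claims of volume $\Delta_j$. A processed hub $j$ owns grants and claims of volume at least $\Delta_j/\Lambda$ minus the sum of the completed odd widths below $\Delta_j$.
- **(I4)** $\Phi:=Q/\Lambda+240Z+WX\le W\big(\bar c+A\sum_{\omega\text{ completed}}\gamma_\omega\big)$.

They hold initially. Consider phase $\omega$.

*Tokens.* If $\omega$ is even, each hub with $\Delta_j=\omega$ becomes a token holding its slot claims of width $\omega$. Its other claims form a reserve $r$ located at $j$. If their volume is $\ell_r\omega$, the token gets a claim of mass $\ell_r$ on $r$, with the zero connection. Its total mass is then 1. By (I2), no other hub has a slot claim of width $\omega$.

If $\omega$ is odd, only processed hubs have slot claims of width $\omega$. A hub with total mass $\mu$ in such claims creates $\lfloor\mu\rfloor$ tokens, each holding a $1/\mu$ fraction of every such claim. The remainder, of volume below $\omega$, is discarded. There are no reserves.

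In both cases, call an existing claim *passive* if it is not a slot claim of width $\omega$. This includes the claims inside reserves.

Apply Lemma IV.5, and return each token's grant or claims to its hub. Let $F,F'$ be the token masses before and after. Compute exchange paths between these two families, and keep those starting at granted slots. The paths from a granted slot $t$ have total mass $1-F(t)$, which is at least the passive mass on $t$. They bring at most $F(t')$ to an ungranted slot $t'$, and at most $\ell_r-F'(r)$ to a reserve $r$. Their load at width $\omega$ is at most $Y+3\Lambda\hat Y+\hat Y\le4\Lambda\hat Y$.

*Repair.* Start with the tokens' new claims on reserves and the passive claims outside reserves. Alternately apply the following rules to all eligible claims.

- **(R1)** Split a claim of width $\omega'$ on reserve $r$ among the claims $a$ inside $r$, dividing its volume in proportion to theirs. The part for $a$ takes the target of $a$, the width $\min(\omega',\omega_a)$, and the concatenated connection.
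- **(R2)** Split a claim on a granted slot among the exchange paths from that slot, in proportion to their masses. Extend each part along its path, keeping its width.

Both rules preserve owners and volumes. If a claim in (R1) has mass $m$, its part for $a$ has mass

$$\frac{m\omega'}{\min(\omega',\omega_a)}\cdot\frac{m_a\omega_a}{\ell_r\omega}=\frac{m\,m_a}{\ell_r}\cdot\frac{\max(\omega',\omega_a)}{\omega}\le\frac{m\,m_a}{\ell_r}.\tag{6}$$

We show by induction that the cumulative mass brought to each reserve $r$ is at most $\ell_r$. Initially it is $F'(r)\le\ell_r$. Given the bound so far, (6) shows that the cumulative mass created from each $a$ is at most $m_a$. The cumulative mass on a granted slot is thus at most its passive mass. Each exchange path therefore carries at most its own mass in total. So $r$ receives at most $F'(r)+(\ell_r-F'(r))=\ell_r$, completing the induction.

The same bounds show that an ungranted slot $t'$ receives at most its passive mass plus $F(t')$, which is at most 1. A port receives at most its previous mass.

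The repair need not terminate, since claims inside reserves may lie on granted slots, but it converges. After the first application of both rules, every claim on a reserve has width at most $\omega/P$, as does every passive slot claim. If each reserve $r$ currently carries at most $\zeta\ell_r$, then by (6) the next (R1) creates at most $\zeta m_a/P$ from each slot claim $a$. The next (R2) then returns at most $\zeta\ell_r/P$ to $r$. Hence the unresolved volume tends to zero.

Pass to the limit, and merge claims with the same owner, target, and width by taking the mass-weighted average of their connections. We have proved (I1). Invariant (I2) holds because (R1) either keeps a width or replaces it by a smaller odd one, and never exceeds $\omega_a$. Invariant (I3) follows from Lemma IV.5(a), the preservation of volume, and the loss of less than $\omega$ per hub in an odd phase.

*Load.* In (R1), the cumulative volume extended through $a$ is at most $m_a\omega_a$. The added load is thus at most the load of $a$. That load is removed and had the largest weight $W$, so these extensions do not increase $\Phi$. The other changes are as follows:

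- Rule (R2) uses the exchange paths at widths at most $\omega/P$, which adds at most $W\cdot4\Lambda\hat Y/P=\hat Y$.
- The new grants add at most $3\hat Y$.
- In an even phase, the tokens' new claims on reserves add at most $240\hat Y$.
- Removing the tokens' old claims subtracts $WY$ in an even phase and $240Y$ in an odd phase.

The net change is at most $244\hat Y-WY$ in an even phase and $4\hat Y-240Y$ in an odd phase. Both are at most $WA\gamma_\omega$, which proves (I4).

*Computation.* The limit is needed only for existence. Fix the owners, slots, and widths of the grants. Then (I1)–(I4) and the conditions on connections form a polynomial-size linear system in the masses $m_a$, the vectors $m_a\phi_a$, and the grants' connections, with flow variables expressing the cut conditions. We end each phase by computing a basic solution of this system. Its coefficients do not depend on numbers computed in earlier phases, so bit lengths stay polynomial.

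*Conclusion.* After the last phase, only grants and port claims remain. The odd powers below $\Delta_j$ sum to at most $2\Delta_j/P\le\Delta_j/(2\Lambda)$, so (I3) gives (a). Part (b) follows from (I1) and (I2).

For an edge $e$, the widths $\omega\le c_e$ contribute at most $2c_e$ to $\sum_\omega\gamma_\omega(e)$. Only $O(L)$ larger widths satisfy $\omega\le|E'|c_e$, and each contributes $c_e$. Thus $\|\Phi\|=O(AL)=O(L^5)$, which gives (c). □

### H. Proof of Lemma IV.7

We use two Chernoff bounds [21]. If $S$ is a sum of independent variables in $[0,\nu]$, then $\Pr[S>t]\le2^{-t/\nu}$ for $t\ge6\,\mathbb ES$, and $\Pr[S<\mathbb ES/2]\le\exp(-\mathbb ES/(8\nu))$. Hubs are marked independently, hub $k$ with probability at most $Kb_k\le1/H^2$. We require five events.

**(E1)** *Each parentless $j$ has $\sum_{k\text{ marked}}p_{jk}\le D_j/4$.* The terms are at most $D_j/H$ and the mean is at most $D_j/(2H^2)$.

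**(E2)** *The marked light children of each $k$ have total demand at most $D_k/2$.* The terms are at most $D_k/H$. Since $D_j\le Hp_{jk}$ for a child $j$, (4) bounds the mean by $2K\epsilon HD_k=D_k/(2H)$.

**(E3)** *Each $k$ has $\sum_{j\text{ marked}}p_{jk}\le HD_k$.* By (4), the terms and the mean are at most $D_k$.

Each of these fails for a given hub with probability at most $2^{-H/4}$.

**(E4)** *The selected claims of each borrower $j$ on ports of closed hubs have total width at least $\Delta_j$.* A heavy child $j'$ of $k$ has $p_{j'k}>D_k/H^2$. By (4), $k$ has a marked heavy child with probability at most $2K\epsilon H^2=1/2$. This event is independent of the selection at $k$.

Let $\xi_k\in[0,\Delta_j]$ be the width that port $k$ contributes to $j$. By Lemma IV.6(a),

$$\sum_k\mathbb E\xi_k\ge\frac K2\cdot\frac{\Delta_j}{4\Lambda}=3H\Delta_j.$$

The graph joining hubs to their parents has at most one cycle per component, so it is 3-colorable. The variable $\xi_k$ depends only on the selections at $k$ and its children. These sets are disjoint within a color class, so the variables in a class are independent. Some class has mean at least $H\Delta_j$. Hence (E4) fails for $j$ with probability at most $\exp(-H/8)$.

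**(E5)** *The sum of $\omega_a\phi_a$ over selected claims has norm $O(L^7)$, and $\sum_{j\text{ marked}}h_j$ has norm $O(L^2)$.* The means have norms $O(KL^5)$ and at most $2K$. Each term is at most $c_e$ on edge $e$. On each edge, a sum exceeds six times its mean plus $Hc_e$ with probability at most $2^{-H}$. Each of the two costs exceeds eight times its mean with probability at most $1/8$.

There are at most $N$ hubs and $2N^2$ edges. All five events therefore hold with probability at least $1/2$, and they are easy to check. Assume they hold.

*Serving open hubs.* Draw an arc $j\to k$ when borrower $j$ owns the selected claim on the port of closed hub $k$. A closed hub has at most one incoming arc, and an open hub has none. The hubs reachable from the open hubs therefore form disjoint trees.

Store item $i(j)$ in every slot granted to a hub in the tree rooted at $j$. The root needs $\Delta_j$ units of this item. A hub $k$ in the tree that needs at most $\Delta_k$ obtains it as follows.

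- If $k$ is not a borrower, it draws from its granted slots, taking at most $4\Lambda$ times the width of each grant.
- If $k$ is a borrower, it draws from its out-neighbors, taking at most the width of each selected claim. This suffices by (E4). By Lemma IV.6(b), each out-neighbor $k'$ then needs at most $\Delta_{k'}$.

These flows have total norm $O(L^7)$. Multiply them by $4P^4(1+2H^2)$. Every open hub $k$ now receives at least $(1+2H^2)D_k$, and the norm is $O(L^{13})$.

*Serving closed hubs.* For closed $j$, let $T_j$ be $D_j$ plus the sum of $T_{j'}$ over its closed children $j'$. These children are light, so they have smaller demands and the recursion is well defined. Induction with (E2) gives $T_j\le2D_j$.

Hub $j$ draws $T_j$ units of its item using the LP flows normalized by $b_j$, which have values $p_{jk}$ and total load $h_j$. If $j$ has a parent, it uses only the flow from that parent, scaled by at most $2H$. A closed parent has included this amount in its own total. If $j$ has no parent, it uses the flows from unmarked hubs. By (3c) and (E1), they have total value at least $D_j/4$, so a factor of $8\le2H$ suffices.

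By (E3), an open hub $k$ supplies at most $2H^2D_k$ in this way, leaving at least $D_k$ for itself. By (E5), the additional flows have norm $O(L^3)$. □

### I. Proof of Theorem IV.8

A feasible directed solution gives a feasible undirected solution of no greater cost. The undirected optimum $\mathrm{OPT}'$ is therefore at most $\mathrm{OPT}$.

First try the subgraph of zero-cost edges with $B=1$. This succeeds if $\mathrm{OPT}'=0$, and any success gives cost zero. Otherwise $\mathrm{OPT}'$ is the positive value of a flow LP for some placement, so it lies between bounds of polynomial bit length. Try the powers of two in this range in increasing order. By Lemma IV.3, the first success has $B\le2\,\mathrm{OPT}'$.

Lemmas IV.6, IV.7, and IV.2 then give a solution with at most one item per slot. Since $q=O(L^6)$, its norm is $O(L^{13}q)=O(L^{19})$. Returning to the directed network multiplies the congestion by at most $1+\sigma$ and the cost by at most $\sigma$. This proves (a), with some factor $\alpha_0=O(\sigma L^{19})$.

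For (b), each request independently chooses one of its paths with probability proportional to its flow [22]. By the first Chernoff bound, link $e$ carries more than $6\alpha_0c_e+H\lambda_{\max}$ with probability at most $2^{-H}$. The cost exceeds four times its mean with probability at most $1/4$. A constant expected number of trials therefore suffices, and both parts hold with $\alpha=6\alpha_0$. □
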